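# Exact offline scheduling of in-order traffic for energy harvesting nodes: linear time on static channels and near-linear time under Gaussian fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a finite battery receives energy and data at known instants and must respect a staircase quality of service (QoS) constraint on its cumulative departures. Gregori and Payaró gave an algorithm that minimizes the completion time on a static channel. The best worst-case bound known to us for an exact method is quadratic in the number $n$ of events. We solve the problem exactly in $O(n)$ operations, which is optimal, for every convex, strictly increasing power-rate function that vanishes at zero. The same algorithm takes $O(n\log n)$ operations on a block-fading Gaussian channel. These counts assume time-ordered input, exact real arithmetic, unit-cost evaluation of the power-rate function and its inverse, and the solution of one further scalar equation. We also consider packets with arbitrary individual deadlines, which may overtake one another. That problem is strongly polynomial for finite rate sets. For quadratic power, no algorithm limited to polynomial equations of bounded degree solves it exactly.

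## I. Introduction

A transmitter that lives on harvested energy faces opposing pressures. Sending slowly saves energy, because power is convex in the rate. Sending too slowly misses deadlines and leaves no room in the battery for the next harvest. In the *offline* problem all arrivals are known in advance, and the goal is to deliver the data as early as possible.

Zafer and Modiano [2] treated deadlines without harvesting by means of cumulative curves. Bunde [3] minimized the completion time in linear time for a single energy budget and no deadlines. Yang and Ulukus [4] allowed data and energy arrivals with an infinite battery. Tutuncuoglu and Yener [5] allowed a finite battery when all data is present at the start, and Ozel et al. [6] added fading to that setting.

Gregori and Payaró [1] combined both kinds of arrivals, a finite battery and a QoS constraint on a static channel. Their Theorem 1 states that an iterative algorithm constructs the optimal departure curve. They give no running time. Each iteration remaps all remaining events, so the work is at least quadratic when the number of rate changes is proportional to $n$. The later string tautening algorithm of Chen et al. [7] handles deadlines and circuit power in $O(n^2)$ time. This is the best worst-case bound we know for an exact method with deadlines and both kinds of arrivals.

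For fading with data arrivals, Ozcelik et al. [8] use bisection around a numerical convex solver, and Orhan et al. [9] assume an infinite battery. General algorithms for flows with gains [10]–[12] return approximate solutions, in time that depends on the accuracy and on the magnitudes in the input. Finite rate sets with individual deadlines were studied by Shan et al. [13], who minimize energy. Barcelo et al. [14] minimize a constant recharge rate under arbitrary deadlines, for an unlimited battery and rates whose marginal costs form a geometric progression.

The contributions of this paper, in the model of computation of Section II, are:

- An exact algorithm for the problem of [1] that takes $O(n)$ operations, which is optimal (Theorems 1 and 2).
- An exact solution in $O(n\log n)$ operations when Gaussian block fading is added to all the constraints of [1]. The bound is $O(n)$ for a fixed number of channel states (Theorem 1 and Corollary 1).
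- For arbitrary individual deadlines, a strongly polynomial algorithm for finite rate sets, obtained by reduction to [19]. For quadratic power we show that the optimum has unbounded algebraic degree, in a way that rules out extending Theorem 1 (Theorems 3 and 4).

Several tools are borrowed. Our level parameter is a version of the water level of [6]. Clipping a function in a forward pass and clamping in a backward pass is the scheme used for total variation problems in [16], [17]. The double-ended queue goes back to the funnel algorithm of Lee and Preparata [15], and concave gain curves are composed in [18]. The new point is that the best reachable pairs of *data sent and battery charge* form a single curve. Data causality, energy causality, QoS and overflow all act on this curve only by cutting off its ends.

Section II states the problem and Section III describes the curve. Section IV gives the algorithm. Section V contains consequences, lower bounds and the results on overtaking, and Section VI concludes.

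## II. Problem formulation

Events occur at times $0=s_0<s_1<\dots<s_{n-1}$, given in this order. Put $s_n=\infty$. *Slot* $k$ is $[s_{k-1},s_k)$ and has length $\ell_k$. Energy $E_k\ge0$ arrives at $s_k$, and the battery has capacity $C$.

**Definition 1 (Data constraints).** The arrival curve $D_A$ and the minimum departure curve $D_{QoS}$ are nondecreasing staircases that jump only at events. Let $A_k$ be the data that arrives at or before $s_{k-1}$, and $Q_k$ the data due at or before $s_k$. The total data is $W=A_n>0$.

We assume that nothing is due at time $0$ and that $Q_k\le W$, since otherwise the instance is plainly infeasible.

**Definition 2 (Drain function).** In slot $k$ the rate lies in an interval $I_k$, either $[0,R_k]$ or $[0,\infty)$. Sending at rate $r$ drains the battery at rate $g_k(r)$. The function $g_k$ is continuous, convex and strictly increasing, and $g_k(0)\le0$. Negative values represent ambient power collected during the slot.

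A schedule is a measurable rate function $r(t)$, with departure curve $D(t)=\int_0^t r$. The battery $B(t)$ starts at $\min\{C,E_0\}$, changes at rate $-g_k(r(t))$ in slot $k$, and gains $E_k$ at $s_k$. Whatever would lift it above $C$ is lost. The problem is

$$
\min T\quad\text{s.t.}\quad B(t)\ge0,\quad D_{QoS}(t)\le D(t)\le D_A(t)\quad(0\le t\le T),\qquad D(T)=W. \tag{1}
$$

We consider two classes of instances.

- **Static class.** Here $I_k=[0,\infty)$ and $g_k=g-P_k$, where $P_k\ge0$ and $g$ is any convex, strictly increasing function with $g(0)=0$. The case $P_k=0$ is problem (2) of [1].
- **Arc class.** Each $g_k$ is given as a finite list of arcs. An arc is either $a+ce^{r/\kappa}$ on an interval or $a+cr$ on a bounded interval, with $c,\kappa>0$. Let $N\ge n$ be the total number of arcs, counting a slot with $I_k=\{0\}$ as one. Let $H\le2N$ be the number of distinct one-sided slopes at finite endpoints of arcs. We assume $H\ge1$, since otherwise nothing can be sent.

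**Model of computation.** Arithmetic operations and comparisons on real numbers have unit cost. So do $g$ and $g^{-1}$ in the static class, and $\exp$ and $\ln$ in the arc class. We also solve at most one *final equation* on a given interval:

- In the static class, we find the supremum, possibly infinite, of the $u$ with $g(u)\le c_0+c_1u$.
- In the arc class, we find the largest root of $c_0+c_1w+c_2\ln w$.

The algorithm of [1] solves equations of the first kind repeatedly.

*Remark.* The text of [1] also expresses a preference for lower energy among equally fast schedules. This is not part of its problem (2), and Theorem 1 does not impose it. The rule of [1, Lemma 2], that overflow occurs only with an empty queue, does not respect it either. Take $g(r)=r^2$ and $C=1$, with unit energy packets at times $0,1,2$ and unit data packets at times $0,2$. The optimal time is $3$. The least-energy optimum sends at rate $1/2$ on $[0,2]$ and overflows at time $1$ with data waiting.

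## III. Properties of the optimal solution

We begin with a standard reduction, as in [1], [2].

**Lemma 1.** Any feasible schedule can be replaced by one with the same completion time $T$ whose rate is constant on the part of each slot before $T$.

*Proof.* Replace the rate on each such interval by its average. The values of $D$ at events and at $T$ are unchanged, so the staircase constraints still hold. By Jensen's inequality and induction, the battery at the end of each interval is no smaller than before. Inside an interval the new battery is monotone, so it stays nonnegative. ∎

For constant rates $\rho_k\in I_k$, start from $(x_0,b_0)=(0,\min\{C,E_0\})$ and put

$$
x_k=x_{k-1}+\ell_k\rho_k,\qquad y_k=b_{k-1}-\ell_kg_k(\rho_k),\qquad b_k=\min\{C,\,y_k+E_k\}.
$$

The constraints of a complete slot are

$$
Q_k\le x_k\le A_k,\qquad y_k\ge0. \tag{2}
$$

A state $(x_k,b_k)$ is *reachable at stage $k$* if it arises from rates that satisfy (2) in slots $1,\dots,k$. The *maximum departure* $M_k$ is the largest reachable $x_k$.

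The proofs of Lemmas 2–5 are in Appendix A.

### A. A common parameter for all slots

**Lemma 2.** In both classes there are a nondecreasing function $\pi:[0,\infty)\to[0,\infty)$ and continuous nondecreasing surjections $r_k:[0,\infty)\to I_k$ such that

$$
\pi(u)\rho-g_k(\rho)\le\pi(u)r_k(u)-g_k(r_k(u))\qquad(u\ge0,\ \rho\in I_k). \tag{3}
$$

In particular $r_k(0)=0$, and $r_k$ is eventually constant when $I_k$ is bounded.

We call $u$ the *level*. The number $\pi(u)$ is the marginal energy cost of data at that level. Write

$$
z_k(u)=\bigl(r_k(u),\,-g_k(r_k(u))\bigr).
$$

### B. The frontier of reachable states

**Definition 3 (Frontier).** A curve $Z(u)=(X(u),B(u))$, $u\ge0$, is a *frontier at stage $k$* if:

1. It is continuous and eventually constant, $X$ is nondecreasing, and $B$ is nonincreasing.
2. Every $Z(u)$ is reachable at stage $k$.
3. Every state reachable at stage $k$ is coordinatewise at most some $Z(v)$.
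4. $\pi(u)X(v)+B(v)\le\pi(u)X(u)+B(u)$ for all $u,v$.

The constant curve $Z_0=(x_0,b_0)$ is a frontier at stage $0$. Transmitting for one more slot amounts to adding two curves at equal levels.

**Lemma 3.** Let $Z_{k-1}=(X_{k-1},B_{k-1})$ be a frontier at stage $k-1$. For $\ell>0$ put $(\hat X,\hat B)=Z_{k-1}+\ell z_k$. Let

$$
(x,y)=(x'+\ell\rho,\ b'-\ell g_k(\rho)),
$$

where $(x',b')$ is reachable at stage $k-1$ and $\rho\in I_k$. Then

$$
\pi(u)x+y\le\pi(u)\hat X(u)+\hat B(u)\qquad\text{for all }u. \tag{4}
$$

Moreover, some level $u$ satisfies $\hat X(u)=\max\{x,\hat X(0)\}$ and $\hat B(u)\ge y$.

For $k<n$ put $\hat Z_k=(\hat X_k,\hat B_k)=Z_{k-1}+\ell_kz_k$. We apply two tests to a level $u$:

$$
\begin{aligned}
\text{upper test:}&\quad \hat X_k(u)\le A_k\ \text{ and }\ \hat B_k(u)\ge0,\\
\text{lower test:}&\quad \hat X_k(u)\ge Q_k\ \text{ and }\ \hat B_k(u)+E_k\le C.
\end{aligned}
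$$

Level $0$ passes the upper test, because $X_{k-1}(0)\le A_k$ and $g_k(0)\le0$. The levels that pass it form a closed interval, and we let $\beta_k$ be its right endpoint. If all levels pass, then $r_k$ is bounded and $\hat Z_k$ is eventually constant. In that case $\beta_k$ is any level from which it is constant.

Let $\alpha_k$ be the least level in $[0,\beta_k]$ that passes the lower test. If there is none, put $\alpha_k=\beta_k$. Define

$$
[u]_k=\min\{\beta_k,\max\{\alpha_k,u\}\},\qquad
Z_k(u)=\Bigl(\hat X_k([u]_k),\ \min\{C,\hat B_k([u]_k)+E_k\}\Bigr). \tag{5}
$$

**Lemma 4.** Let $Z_{k-1}$ be a frontier at stage $k-1$. If $\hat X_k(\beta_k)<Q_k$, no state is reachable at stage $k$. Otherwise $Z_k$ is a frontier at stage $k$, and $M_k=\hat X_k(\beta_k)$.

An unavoidable overflow needs no separate treatment. It gives $\alpha_k=\beta_k$, and the frontier becomes a single point.

### C. The last slot

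Suppose that $Z_{m-1}$ is a frontier, that $X_{m-1}(u)<W$ for all $u$, and that $A_m=W$. Call a duration $\tau>0$ *sufficient* if some state $(x,b)$ reachable at stage $m-1$ and some $\rho\in I_m$ satisfy

$$
x+\tau\rho=W,\qquad \tau g_m(\rho)\le b.
$$

Define

$$
\psi(u)=r_m(u)B_{m-1}(u)-\bigl(W-X_{m-1}(u)\bigr)g_m(r_m(u)),\qquad
\tau(u)=\frac{W-X_{m-1}(u)}{r_m(u)}. \tag{6}
$$

The function $\tau$ is defined where $r_m(u)>0$, and it is nonincreasing.

**Lemma 5.** The set $J=\{u:\psi(u)\ge0\}$ is a closed interval containing $0$. The sufficient durations are exactly the values $\tau(u)$ with $u\in J$ and $r_m(u)>0$. Such a value is attained from the state $Z_{m-1}(u)$ at rate $r_m(u)$.

## IV. Construction of the optimal departure curve

The algorithm has three blocks.

**Sweep.** For $k=1,\dots,n-1$, compute $\beta_k$.

- If $\hat X_k(\beta_k)<Q_k$, report that the instance is infeasible.
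- If $\hat X_k(\beta_k)=W$, put $m=k$ and leave the loop.
- Otherwise compute $\alpha_k$ and $Z_k$.

If the loop runs to its end, put $m=n$.

**Finish.** Let $u^\star=\max J$ if $J$ is bounded. If $J$ is unbounded and $I_m$ is bounded, let $u^\star$ be a level from which $Z_{m-1}$ and $r_m$ are constant. If both are unbounded, report that the infimum of (1) is $s_{m-1}$ and is not attained.

If $r_m(u^\star)=0$, report that the instance is infeasible. Otherwise put $T^\star=s_{m-1}+\tau(u^\star)$.

**Trace back.** Put

$$
u_m=u^\star,\qquad u_k=[u_{k+1}]_k\quad(k=m-1,\dots,1). \tag{7}
$$

Send at rate $r_k(u_k)$ in slot $k$, stopping at $T^\star$.

The sweep is fast because each slot creates only a few breakpoints of the curve, and a breakpoint that has been cut off never returns.

**Theorem 1.** For time-ordered instances of (1) in the static or arc class, the algorithm decides feasibility. For a feasible instance it returns an optimal schedule and all maximum departures $M_1,\dots,M_{n-1}$. If the infimum is not attained, it reports this and returns the infimum in place of the schedule. That can happen only in the static class with $g(r)/r$ bounded.

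In the model of Section II, the algorithm uses at most one final equation and

- $O(n)$ operations in the static class;
- $O(N\log(2+H))$ operations in the arc class.

*Proof.* See Appendix B. ∎

## V. Results

### A. An example and some consequences

Take $g(r)=r^2$ and $C=5$. Energy packets of sizes $5,4$ arrive at times $0,1$. Data packets of sizes $3,2$ arrive at times $0,2$, with no deadlines. The sweep gives

$$
[\alpha_1,\beta_1]=[2,\sqrt5],\qquad[\alpha_2,\beta_2]=[0,1].
$$

For $u\ge1$ we have $Z_2(u)=(3,4)$ and $\psi(u)=4u-2u^2$. Hence $u^\star=2$ and $T^\star=3$, and (7) gives the rates $2,1,2$. The first rate prevents an overflow and the second empties the queue.

**Corollary 1.** With rates in nats and the arcs supplied as input, problem (1) is solved exactly within the following bounds. All channel parameters may change from slot to slot.

| Link | Operations |
|---|---|
| Gaussian fading with $H$ distinct gains | $O(n\log(2+H))$ |
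| Gaussian fading with peak rates, ambient power and lossy storage of that power | $O(n\log n)$ |
| Gaussian fading with circuit power, no ambient power | $O(n\log n)$ |
| $K$ parallel Gaussian subchannels | $O(nK\log(nK))$ |
| $K$ discrete rates and idling, no ambient power | $O(nK\log(nK))$ |

*Proof.* For gain $h$, the power $p(r)=(e^r-1)/h$ is one arc with initial slope $1/h$. A peak rate truncates it. Ambient power $P$ whose surplus is stored with efficiency $\eta\in(0,1]$ gives the drain $\max\{p-P,\eta(p-P)\}$, which has at most two arcs. Water-filling over subchannels gives one exponential arc for each number of active subchannels.

For circuit power or discrete rates, use the lower convex envelope of the power function. It has two arcs or at most $K$ arcs, respectively. Time sharing between two rates attains the envelope. Without ambient power the battery only falls inside a slot, so time sharing preserves feasibility. ∎

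Preparing the arcs for circuit power takes one tangency equation per slot.

### B. Lower bounds

**Theorem 2.**

1. Every deterministic exact algorithm for the static class needs $\Omega(n)$ operations.
2. In the arc class, computing all maximum departures needs $\Omega(n\log n)$ operations in the algebraic computation tree model, even with one linear arc per slot.

*Proof.* For the first claim take $g(r)=r^2$ and $C=2$, with $n$ units of data at time $0$ and one unit of energy at each of the times $0,\dots,n-1$. Rate $1$ finishes at time $n$. By Jensen's inequality, finishing by time $n$ needs energy at least $n$. Reducing any one energy packet therefore changes the answer, so every packet must be read.

For the second claim take $a_1,\dots,a_p\in(1,2)$, and use $2p$ unit slots followed by an unbounded one. For $k\le p$ let $g_k(r)=r/a_k$ on $[0,a_k]$. For $k>p$ let $g_k(r)=r/2$ on $[0,2]$. Data $4p$ and energy $p$ arrive at time $0$, energy $2p$ arrives at time $2p$, and $C=3p$. There are no deadlines, and the instance is feasible.

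Each unit slot can use at most one unit of energy. So for $0\le j\le p$, the value $M_{p+j}$ is $2j$ plus the sum of the $p-j$ largest $a_k$. Thus $2-(M_{p+j}-M_{p+j-1})$ is the $j$-th smallest $a_k$, and $O(p)$ further operations decide whether the $a_k$ are distinct. That decision needs $\Omega(p\log p)$ operations in this model by Ben-Or's theorem [20]. ∎

With linear arcs our algorithm uses only arithmetic and comparisons, so the second bound is also tight.

### C. Packets that may overtake one another

A cumulative QoS curve describes individual deadlines exactly when they are ordered like the arrivals. In the *overtaking problem*, packet $i$ has size $D_i$ and must be sent within an arbitrary window $[d_i,q_i]$, where $q_i=\infty$ is allowed. Packets may be interrupted and resumed. The finite endpoints of windows are events, and the battery and the objective are as in (1).

**Theorem 3.** If every $g_k$ consists of finitely many bounded linear arcs and the input is rational, the overtaking problem can be solved exactly in strongly polynomial time.

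As in Corollary 1, this covers finite rate sets with arbitrary fading and a finite battery.

For $g(r)=r^2$, Theorem 1 uses only arithmetic, comparisons and square roots. The next theorem shows that this cannot persist under overtaking, whatever the running time.

**Theorem 4.** Let $g_k(r)=r^2$ in every slot. For every $p\ge1$ there is a rational instance of the overtaking problem, with $p+1$ packets and two energy arrivals, whose optimal completion time has degree exactly $2p$ over $\mathbb Q$.

Consequently, for no fixed $d$ can all such instances be solved exactly using rational constants, arithmetic, comparisons and roots of polynomials of degree at most $d$.

Both proofs are in Appendix C. Bunde [3] proved an algebraic obstruction of a similar kind for flow time under a single energy budget.

## VI. Conclusion

The trade-off between data sent and energy stored is a single curve that can be maintained by additions and end cuts. This settles the operation count of the problem of Gregori and Payaró at $\Theta(n)$, and gives an exact $O(n\log n)$ algorithm under Gaussian fading. The logarithm is necessary in the arc class when all maximum departures are required. We have not shown that it is necessary for the completion time alone, and we have not analyzed the sweep in finite precision.

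## Appendix A

### Proof of Lemma 2

In the static class take $r_k(u)=u$, and let $\pi(u)$ be the right derivative of $g$ at $u$.

In the arc class let $0<w_1<\dots<w_H$ be the distinct endpoint slopes. Let $\pi$ be the continuous function with $\pi(0)=w_1$ that has a *plateau* of length one at each value $w_i$ and has slope one elsewhere.

The function $\pi(u)\rho-g_k(\rho)$ attains its maximum on $I_k$, because either $I_k$ is bounded or the last arc is exponential. If the maximizer is unique, call it $r_k(u)$. Otherwise the maximizers form a bounded interval on which $g_k$ has some constant slope $w_i$. Let $r_k$ traverse that interval at constant speed as $u$ traverses the plateau of $w_i$.

Then (3) holds, and $r_k$ is nondecreasing by convexity. Every point of $I_k$ has a finite subgradient that is at least $w_1$, so $r_k$ is onto. A monotone surjection between intervals is continuous. ∎

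### Proof of Lemma 3

Properties 3 and 4 of a frontier, with $\pi\ge0$, give

$$
\pi(u)x'+b'\le\pi(u)X_{k-1}(u)+B_{k-1}(u).
$$

Adding $\ell$ times (3) proves (4).

If $x\le\hat X(0)$, take $u=0$. Indeed $b'\le B_{k-1}(0)$ and $g_k(\rho)\ge g_k(0)$, so $y\le\hat B(0)$.

Otherwise choose $v,v'$ with $x'\le X_{k-1}(v)$ and $\rho=r_k(v')$. Then $\hat X(\max\{v,v'\})\ge x$. By continuity some $u$ has $\hat X(u)=x$, and (4) gives $\hat B(u)\ge y$. ∎

### Proof of Lemma 4

Let $(x,b)$ be reachable at stage $k$, with $b=\min\{C,y+E_k\}$ and $y\ge0$. Take the level $u$ given by Lemma 3. It passes the upper test, because both $x$ and $\hat X_k(0)$ are at most $A_k$. We may assume $u\le\beta_k$, since a larger level can pass only when $\hat Z_k$ is constant from $\beta_k$ on. Thus

$$
u\le\beta_k,\qquad\hat X_k(u)\ge x\ge Q_k,\qquad\hat B_k(u)\ge y. \tag{8}
$$

In particular $\hat X_k(\beta_k)\ge Q_k$, which proves the first assertion.

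Now assume $\hat X_k(\beta_k)\ge Q_k$. Property 1 is immediate from (5).

*Property 2.* Under either definition of $\alpha_k$ we have $\hat X_k(\alpha_k)\ge Q_k$. Every $v\in[\alpha_k,\beta_k]$ also passes the upper test. So sending at rate $r_k(v)$ from $Z_{k-1}(v)$ satisfies (2) and leads to $Z_k(v)$.

*Property 3.* Take $(x,b)$ and $u$ as in (8). If $u\ge\alpha_k$, then $Z_k(u)\ge(x,b)$.

If $u<\alpha_k$, every $v\in[u,\alpha_k)$ fails the lower test although $\hat X_k(v)\ge Q_k$. Hence $\hat B_k(v)+E_k>C$ for these $v$, and continuity gives $\hat B_k(\alpha_k)+E_k\ge C$. Therefore

$$
Z_k(\alpha_k)=(\hat X_k(\alpha_k),C)\ge(x,b).
$$

*Property 4.* If $\alpha_k=\beta_k$, the curve is constant and there is nothing to prove. Otherwise $\alpha_k$ passes the lower test, so $Z_k(u)=\hat Z_k([u]_k)+(0,E_k)$ for all $u$. Write $\bar u=[u]_k$. For $v\in[\alpha_k,\beta_k]$,

$$
\pi(u)\bigl(\hat X_k(v)-\hat X_k(\bar u)\bigr)
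\le\pi(\bar u)\bigl(\hat X_k(v)-\hat X_k(\bar u)\bigr)
\le\hat B_k(\bar u)-\hat B_k(v).
$$

The first inequality holds because $\pi$ is nondecreasing and the bracket is nonnegative for $u<\alpha_k$ and nonpositive for $u>\beta_k$. The second is (4) at level $\bar u$, applied to $(x,y)=\hat Z_k(v)$.

Properties 2 and 3 give the formula for $M_k$. ∎

### Proof of Lemma 5

Drop the subscripts $m$ and $m-1$. When $r(u)>0$, the condition $\psi(u)\ge0$ says that $\tau(u)g(r(u))\le B(u)$. So $\tau(u)$ is sufficient, with the stated state and rate.

Conversely, let $\tau$ be sufficient. Lemma 3 with $\ell=\tau$ gives a level $u$ with

$$
X(u)+\tau r(u)=W,\qquad B(u)-\tau g(r(u))\ge0.
$$

Since $X(u)<W$, we get $r(u)>0$, $\tau=\tau(u)$ and $\psi(u)\ge0$.

The set $J$ is closed. It contains every level with $r(u)=0$, because $g(0)\le0$. It remains to show that $u\in J$ whenever $u<v$, $v\in J$ and $r(u)>0$.

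Put $\lambda=\tau(v)/\tau(u)\in(0,1]$. From $Z(v)$, send at rate $\lambda r(v)$ for time $\tau(u)$. This completes the data. By convexity and $g(0)\le0$, the drain is

$$
\tau(u)g(\lambda r(v))\le\tau(v)g(r(v))\le B(v).
$$

Now apply (4) at level $u$ with $\ell=\tau(u)$. Both data coordinates equal $W$, so $B(u)-\tau(u)g(r(u))\ge0$. This is $\psi(u)\ge0$. ∎

## Appendix B

### A. Representation of the curves

In the static class, $z_k$ is given by one formula in the basis $1,u,g(u)$.

In the arc class we use the basis $1,u,\pi(u),\ln\pi(u)$. The curve $z_k$ is constant while $r_k$ rests at an endpoint of an arc, and it is affine in $u$ while $r_k$ crosses a linear arc. On an arc $a+ce^{r/\kappa}$,

$$
z_k(u)=\bigl(\kappa\ln(\kappa\pi(u)/c),\ -a-\kappa\pi(u)\bigr).
$$

Call a level at which the formula changes a *knot*. Each arc contributes at most two knots, all of them endpoints of plateaus.

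Call an interval of levels *plain* if its interior contains no endpoint of a plateau. In the static class every interval is plain. On a plain interval, all the $z_k$ have the same one of the following forms, with constants $\bar x,\bar b$ and $L\ge0$ that depend on $k$:

$$
\begin{array}{ll}
(\bar x+Lu,\ \bar b-Lg(u))&\text{in the static class},\\
(\bar x+Lu,\ \bar b-Lw_iu)&\text{on the plateau of }w_i,\\
(\bar x+L\ln\pi(u),\ \bar b-L\pi(u))&\text{off the plateaus}.
\end{array} \tag{9}
$$

Each form includes the constants and is closed under nonnegative linear combinations. By induction, $Z_k$ and $\hat Z_k$ have this form on every plain interval between their knots. A nonconstant coordinate can therefore be inverted there in $O(1)$ operations.

We store a curve by the coefficients of its first and last formulas, together with its knots. Each knot carries the difference between the formulas on its right and on its left. This difference vanishes at the knot, so coinciding knots can be processed in any order. The knots are kept in two containers:

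- Knots inherited from the $z_k$ are kept in a balanced search tree, with equal keys merged by adding their differences. It has at most $2H$ keys, and it is empty in the static class.
- Knots created at the levels $\alpha_k,\beta_k$ are kept in increasing order in a double-ended queue.

The smallest or largest knot is found by comparing the corresponding ends of the two containers.

### B. One step of the sweep

*Addition.* Add the first and last formulas of $\ell_kz_k$ to the stored ones, and insert its knots in the tree.

*Upper cut.* If the last formula is constant and passes the upper test, let $\beta_k$ be the largest knot, or $0$ if there is none.

Otherwise, delete the largest knot as long as it fails the upper test, updating the last formula each time. Then $\beta_k$ lies between the largest remaining knot (or $0$) and the last deleted knot (or $\infty$). A binary search among plateau endpoints narrows this to a plain interval. Invert each coordinate that violates its bound in that interval, and take the smaller solution.

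In either case, append a knot at $\beta_k$ to the right end of the queue, and replace the last formula by the constant $\hat Z_k(\beta_k)$.

*Lower cut.* This step is reached only if $\hat X_k(\beta_k)\ge Q_k$. If $\beta_k$ fails the lower test, put $\alpha_k=\beta_k$, delete all knots, and store the constant $(\hat X_k(\beta_k),C)$.

Otherwise, put $\alpha_k=0$ if level $0$ passes the lower test. If it does not, delete the smallest knot as long as it fails. Then find $\alpha_k$ by binary search and inversion as before, taking the larger solution. Add a knot at $\alpha_k$ to the left end of the queue, and replace the first formula by the constant $\hat Z_k(\alpha_k)$. Finally add $(0,E_k)$ to both stored formulas.

Each new queue knot is extreme among the surviving knots, so the queue stays sorted.

### C. The final equation

The upper cut in slot $m$ may have destroyed $Z_{m-1}$. We recover it by repeating the sweep up to slot $m-1$.

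Scan the knots of $Z_{m-1}$ and $z_m$ in increasing order until $\psi$ is negative or the knots run out. By Lemma 5, this locates the piece containing $\sup J$. If the knots run out and $I_m$ is bounded, the largest knot (or $0$) serves as $u^\star$. Otherwise narrow the piece to a plain interval.

Substitute (9) into (6). The products of two nonconstant terms cancel, which leaves three cases:

- In the static class, $\psi(u)=(\bar b-LP_m)u-(W-\bar x)(g(u)-P_m)$, with $W-\bar x>0$.
- On a plateau, $\psi$ is affine in $u$.
- Off the plateaus, $\psi=c_0+c_1\pi+c_2\ln\pi$.

Hence at most one final equation is needed.

### D. Proof of Theorem 1

*Correctness.* By Lemma 4 and induction, every $Z_k$ computed is a frontier. A feasible schedule stays feasible if the node idles after finishing. So by Lemma 1, an infeasibility report from the sweep is correct.

Suppose the sweep selects $m$. Then $X_{m-1}<W$ everywhere, so no schedule finishes by $s_{m-1}$. Also $A_m=W$, so Lemma 5 applies. The completion times achievable in slot $m$ are the numbers $s_{m-1}+\tau$ with $\tau\le\ell_m$ sufficient. If $m<n$, then $\ell_m$ itself is sufficient. If $m=n$, then $\ell_m=\infty$. In both cases the condition $\tau\le\ell_m$ does not affect the infimum.

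Since $\tau(u)$ is nonincreasing, Lemma 5 shows that $\tau(u^\star)$ is the least sufficient duration, and that none exists if $r_m(u^\star)=0$.

If $J$ and $I_m$ are both unbounded, then $\tau(u)\to0$, and the infimum $s_{m-1}$ is not attained. In this case $\psi\ge0$ forces $g_m(r)/r$ to stay bounded as $r\to\infty$, which is impossible for an exponential arc.

By (5), (7) and induction on $k$, the returned schedule satisfies (2) and is in state $Z_k(u_{k+1})$ after slot $k<m$. It therefore enters slot $m$ in state $Z_{m-1}(u^\star)$ and finishes at $T^\star$. The maximum departures are $\hat X_k(\beta_k)$ for $k<m$, and $W$ from then on.

*Operation count.* Each slot creates at most two queue knots, and each arc at most two tree knots. Each knot is deleted at most once. Apart from insertions and deletions, a slot needs a constant number of tests, binary searches and inversions.

In the static class each of these steps costs $O(1)$, for a total of $O(n)$. In the arc class each costs $O(\log(2+H))$, including the evaluation of $\pi$. The sorted list $w_1,\dots,w_H$ is built with a balanced tree in $O(N\log(2+H))$ operations. The finish and the trace back fit within the same bounds. ∎

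## Appendix C

### Proof of Theorem 3

We use the theorem of Dadush, Koh, Natura, Olver and Végh [19]: a rational linear program $\min\{c^\top x:Ax=b,\ x\ge0\}$ with at most two nonzero entries in each column of $A$ can be solved in strongly polynomial time.

Fix a candidate last slot $m$. For $k<m$, let the arcs of $g_k$ have widths $\Delta_{kj}$ and slopes $w_{kj}$. Let $\rho_j$ range over the endpoints of the arcs of $g_m$, including $0$. The variables are:

- $f_{ik}\ge0$, the data of packet $i$ sent in a slot $k\le m$ that lies in its window;
- $v_{kj}\in[0,\ell_k\Delta_{kj}]$, $y_k\ge0$ and $b_k\in[0,C]$, for $1\le k<m$;
- $\sigma_j\ge0$, the time assigned to rate $\rho_j$ in slot $m$.

With $b_0=\min\{C,E_0\}$, minimize $\sum_j\sigma_j$ subject to

$$
\begin{aligned}
&\sum_kf_{ik}=D_i&&\text{for all }i,\\
&\sum_if_{ik}=\sum_jv_{kj},\qquad y_k+\ell_kg_k(0)+\sum_jw_{kj}v_{kj}\le b_{k-1},\qquad b_k\le y_k+E_k&&\text{for }k<m,\\
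&\sum_if_{im}=\sum_j\rho_j\sigma_j,\qquad\sum_jg_m(\rho_j)\sigma_j\le b_{m-1}.
\end{aligned}
$$

A schedule that finishes at $s_{m-1}+\tau$ with $0<\tau\le\ell_m$ gives a solution of value $\tau$. To see this, average the rates as in Lemma 1, keeping the amount of each packet in each slot. Fill the arcs in order, and write the last rate as a convex combination of neighboring endpoints.

Conversely, take a solution of value $\tau\le\ell_m$ and send its data at a constant rate in each slot. By convexity the true drain is at most the drain charged in the program. By induction the true battery is at least $b_k$ at each stage. So the schedule is feasible and finishes by $s_{m-1}+\tau$.

The first $m$ whose program is feasible with value at most $\ell_m$ therefore gives an optimal schedule. If there is no such $m$, the instance is infeasible.

Apart from its bounds, each variable occurs in at most two constraints. Slack variables occur in one. To remove an upper bound $x\le U$, add a variable $x'\ge0$ and the equation $x+x'=U$, and replace $x$ by $U-x'$ in one of its original constraints. Every column then has at most two nonzero entries. So at most $n$ applications of [19] suffice. ∎

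### Proof of Theorem 4

*The instance.* For $i=1,\dots,p$, a unit packet has the window $V_i=[p-i,\ p+i(i+1)/2]$. A last unit packet arrives at $t_0=p+p(p+1)/2$ and has no deadline. Put

$$
f(\xi)=\sum_{i=1}^p\frac1{(1+i\xi)^2},\qquad F(\xi)=\sum_{i=1}^p\frac{i\xi^2}{(1+i\xi)^2}.
$$

A rational amount of energy $E\in(0,f(1))$ arrives at time $0$, and energy $p+1$ arrives at time $p$. The capacity is $2p+1$, so there is no overflow. Let $\xi>1$ be the solution of $f(\xi)=E$.

*The optimum.* Put $V_0=\{p\}$. The set $V_i\setminus V_{i-1}$ consists of an interval of length $1$ before time $p$ and an interval of length $i$ after it. Let $r^\star$ equal $1/(1+i\xi)$ on the first and $\xi/(1+i\xi)$ on the second. This sends exactly packet $i$ there. The schedule uses energy $E$ on $[0,p]$ and $F(\xi)<p$ on $[p,t_0]$.

Let $\mu=\xi$ on $[0,p]$ and $\mu=1$ on $(p,t_0]$. On $V_i\setminus V_{i-1}$ we have $\mu r^\star=\lambda_i$, where $\lambda_i=\xi/(1+i\xi)$ decreases in $i$. Put $\lambda_{p+1}=0$. Every feasible $r$ sends at least $i$ units in $V_i$, and $r^\star$ sends exactly $i$. Hence

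$$
\int_0^{t_0}\mu\,(r^2-r^{\star2})\ \ge\ 2\int_0^{t_0}\mu r^\star(r-r^\star)
=2\sum_{i=1}^p(\lambda_i-\lambda_{i+1})\int_{V_i}(r-r^\star)\ \ge\ 0.
$$

Suppose $r$ uses energy $e\le E$ on $[0,p]$ and $e'$ on $[p,t_0]$. The inequality says that $\xi e+e'\ge\xi E+F(\xi)$. Since $\xi>1$, it follows that $e+e'\ge E+F(\xi)$.

So at most $p+1-F(\xi)$ units of energy remain at $t_0$, and $r^\star$ attains this. Sending one unit of data in time $\tau$ needs energy at least $1/\tau$, with equality at constant rate. Thus

$$
T^\star=t_0+\frac1{p+1-F(\xi)}. \tag{10}
$$

*The degree.* Regard $\xi$ as an indeterminate. The rational function $f$ has $p$ distinct double poles and no pole at infinity, so $[\mathbb Q(\xi):\mathbb Q(f)]=2p$.

Let $\Phi\in\mathbb Q[X,Y]$ be irreducible with $\Phi(f,F)=0$. Then $\Phi_Y(f,F)\ne0$, by minimality of the degree in $Y$. Direct differentiation gives $F'=-\xi f'$. Differentiating $\Phi(f,F)=0$ therefore yields

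$$
\xi=\frac{\Phi_X(f,F)}{\Phi_Y(f,F)}.
$$

Hence $\mathbb Q(f,F)=\mathbb Q(\xi)$, and $\Phi$ has degree $2p$ in $Y$.

Hilbert's irreducibility theorem [21] states that a polynomial in $Y$ that is irreducible over $\mathbb Q(X)$ stays irreducible over $\mathbb Q$, with the same degree, for infinitely many positive integer values of $X$. Apply it to $\Phi(1/X,Y)$. We obtain $E=1/j<f(1)$ such that $\Phi(E,Y)$ is irreducible of degree $2p$. For this $E$ the number $F(\xi)$ has degree $2p$, and by (10) so does $T^\star$.

Finally, a number computed with the operations listed in the theorem lies in a tower of field extensions, each of degree at most $d$. Its degree has no prime factor larger than $d$. Choosing a prime $p>d$ completes the proof. ∎
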